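# A Distribution-Free Shortcut to Exact Leave-One-Out Cross-Validation for Support Vector Machines with Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that independent sampling alone makes exact leave-one-out cross-validation (LOOCV) of a low-dimensional support vector machine (SVM) polynomially cheaper than refitting it $n$ times. Consider the SVM with the bias term on finitely many features, any regularization parameter, and an i.i.d. sample from any distribution. Let $\gamma$ be the absolute difference of the two class probabilities. A deterministic algorithm returns the exact LOOCV error after $\min\{\sqrt{n/\gamma},\,n^{3/4}\}$ refits in expectation, up to a factor polynomial in the dimension, the bit length and $\log n$. No margin, density or general position condition is needed. For $\gamma$ bounded away from zero, the expected time is $n^{3/2}$ up to such a factor. Unless Orthogonal Vectors has a truly subquadratic algorithm, the exponent $3/2$ is optimal, and the exponent for worst-case data is $2$. The upper bound extends to the radial kernel on a bounded domain of fixed dimension, with regularization in a polynomial range. There it decides every fold whose margin is not within a prescribed inverse polynomial of zero.

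## 1 Introduction

The support vector machine (Cortes and Vapnik, 1995) is usually tuned by cross-validation. Leave-one-out cross-validation uses almost all the data in every fold, but it calls for $n$ fits. For ridge regression, Golub et al. (1979) obtain all the folds at about the price of one. The question behind this paper is how much of that saving is available for the SVM.

One line of work makes each fold cheaper. Cauwenberghs and Poggio (2001) remove a sample by path following. Wang and Zou (2022) let all folds share a kernel matrix, and Zhang et al. (2026) carry this approach to GPUs. Wang and Yang (2022) construct one data reduction that is valid for all folds, which they call *consolidated* CV, and treat the bias by a two-stage procedure. The number of problems to be solved remains of the order of the number of support vectors, which is linear in $n$ on noisy data.

A second line of work skips a fold when its outcome can be certified from the complete data fit (Jaakkola and Haussler, 1999; Joachims, 2000; Okumura et al., 2015). These rules do not bound the number of folds that remain. For example, the radius $1/(2n\lambda)$ given by strong convexity certifies no correctly classified support vector once $\lambda\le 1/(2n)$. A third line approximates LOOCV (Vapnik and Chapelle, 2000; Rahnama Rad and Maleki, 2020), and does not return the exact error. We know of no earlier exact method that is proved to save a fixed power of $n$ for every distribution, at a cost polynomial in the dimension.

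Our main contribution is such a method, together with a conditional proof that its exponent is optimal for unbalanced classes. We consolidate the *folds*: logarithmically many level sets of the training objective decide almost all of them. The table gives the time for the exact LOOCV error of the SVM with the bias. Factors polynomial in the number of features, the bit length and $\log n$ are omitted.

| Data | Upper bound | Optimal exponent is at least (if Orthogonal Vectors is hard) |
|---|---|---|
| arbitrary | $n^2$, by refitting | $2$ |
| i.i.d., any distribution | $n^{7/4}$ expected | $3/2$ |
| i.i.d., any distribution with $\gamma\ge0.1$ | $n^{3/2}$ expected | $3/2$ |

The analysis rests on two facts. First, every fold that the rule cannot decide contributes to the generalization gap of a Gibbs classifier, and that gap is small. Second, the bias prevents the learning curve of this classifier from jumping between $n-1$ and $n$ samples. Without the bias, the bound on the number of refits is false.

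The link between posterior variance and the leave-one-out gap is familiar from Bayesian asymptotics (Opper and Winther, 2000; Watanabe, 2010). We need a finite-sample version that controls the exact, nonsmooth minimizer. Our dilation arguments are standard in convex geometry; see Kalai and Vempala (2006). Backurs et al. (2017) gave fine-grained lower bounds for training the kernel SVM. In our hard instances training takes nearly linear time, and only the cross-validation is hard.

Section 2 presents the algorithm, and Section 3 bounds its number of refits. Section 4 gives the lower bounds. Section 5 treats the radial kernel and lists limitations. All proofs are in the supplement.

## 2 Methodology

### 2.1 SVM and the Leave-One-Out Problems

Let $n\ge3$. Sample $i$ has a label $y_i=\pm1$ and a finite-dimensional feature vector $\phi_i$ with $\|\phi_i\|\le1$. Write $\theta=(w,\beta_0)\in\mathbb R^D$, $z_i=y_i(\phi_i,1)$ and $\ell(u)=(1-u)_+$. The SVM minimizes

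$$F(\theta)=\sum_{i=1}^n\ell(z_i'\theta)+n\lambda\|w\|^2. \tag{1}$$

For the SVM without the bias, delete the last coordinate. The $j$th fold minimizes $F^{[-j]}(\theta)=F(\theta)-\ell(z_j'\theta)$. As in Wang and Yang (2022), the coefficient $n\lambda$ is kept when a sample is removed.

Each of these problems has a minimizer in

$$\Theta=\{\|w\|\le\lambda^{-1/2},\ |\beta_0|\le1+\lambda^{-1/2}\},$$

on which $|z_i'\theta|\le H:=1+2\lambda^{-1/2}$. The optimal $w$ is unique. Given $w$, and with $n_+$ positive labels, the optimal biases form the interval between the $n_+$th and $(n_++1)$th smallest values of $y_i-\phi_i'w$. We take its midpoint. If only one class is present, we take its label as the bias.

Denote the solutions by $\hat\theta$ and $\hat\theta^{[-j]}$, and put

$$m_j=z_j'\hat\theta,\qquad m_j^{[-j]}=z_j'\hat\theta^{[-j]},\qquad \Phi=F-F(\hat\theta).$$

Fold $j$ is an *error* if $m_j^{[-j]}\le0$.

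The optimality conditions give $\alpha\in[0,1]^n$ such that $\alpha_i=1$ if $m_i<1$, $\alpha_i=0$ if $m_i>1$, and

$$2n\lambda\hat w=\sum_i\alpha_iy_i\phi_i,\qquad \sum_i\alpha_iy_i=0. \tag{2}$$

The second equation is present only with the bias. Since (2) consists of $D$ equations, Gaussian elimination gives such an $\alpha$ with at most $D$ fractional entries.

The Lagrangian $n\lambda\|w\|^2+\sum_i\alpha_i(1-z_i'\theta)$ has minimum $F(\hat\theta)$. Subtracting it from $F$ gives

$$\Phi(\theta)\ge\sum_i\alpha_i(z_i'\theta-1)_++\sum_i(1-\alpha_i)\,\ell(z_i'\theta). \tag{3}$$

Throughout, $c$ denotes a positive absolute constant that may change from line to line.

### 2.2 Consolidated Reduction of the Folds

For $\tau>0$, let $\mathcal K_\tau=\{\theta\in\Theta:\Phi(\theta)\le\tau\}$. This set is the same for all folds.

**Lemma 2.1.** *If $m_j\le0$, then fold $j$ is an error. If $|z_j'\theta-m_j|<\tau/2$ for all $\theta\in\mathcal K_\tau$, then $m_j^{[-j]}>m_j-\tau/2$.*

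We apply the lemma with $\tau$ comparable to $m_j$. A sample close to the decision boundary is therefore tested against a correspondingly small level set. This is what removes the need for a margin condition.

To measure $\mathcal K_\tau$, put $T=\tau/D$ and let $\pi$ be the Gibbs distribution on $\Theta$ with density proportional to $e^{-F/T}$. Let $\mu_j$ and $s_j$ be the mean and standard deviation of $z_j'\theta$ under $\pi$.

**Lemma 2.2.** *(1) $\mathbb E_\pi e^{\Phi/(2T)}\le2^D$, and hence $\mathbb E_\pi\Phi\le2DT$. (2) Every $\theta\in\mathcal K_\tau$ satisfies $|z_j'\theta-\mu_j|\le6Ds_j$.*

For $\rho\ge1$, we call numbers $W_j(\tau)$ *$\rho$-tight widths* if

$$\max_{\theta\in\mathcal K_\tau}|z_j'\theta-m_j|\le W_j(\tau)\le12\rho Ds_j\qquad\text{for all }j. \tag{4}$$

One ellipsoid supplies all $n$ widths. Given a separation oracle for a convex body in $\mathbb R^D$, the shallow-cut method finds an enclosing ellipsoid whose concentric copy, shrunk by $(D+1)\sqrt D$, lies in the body (Grötschel et al., 1988, Theorem 4.6.1). The number of oracle calls is polynomial in $D$ and in the logarithms of an inner and an outer radius. For $\mathcal K_\tau$, a call costs $O(nD)$ operations.

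Let $W_j(\tau)$ be the length of the range of $z_j'\theta$ over this ellipsoid. By Lemma 2.2, condition (4) holds with $\rho=(D+1)\sqrt D$. This choice is deterministic, and we use it in the corollaries.

Alternatively, log-concave sampling (Lovász and Vempala, 2006) estimates the covariance of $\pi$ within a constant factor with high probability. This gives $\rho=2$, again from polynomially many evaluations of $F$.

### 2.3 The Algorithm

Fix a resolution $\epsilon\in\{1,1/2,1/4,\dots\}$, and let $L=\log\{nD(\lambda+\lambda^{-1})/\epsilon\}$.

---

**Algorithm 1** Consolidated fold reduction

**Input:** the data, $\lambda$ and $\epsilon$.

1. Solve (1), and obtain $\alpha$ with at most $D$ fractional entries.
2. For $\tau=1,1/2,\dots,\epsilon$, compute $\rho$-tight widths $W_j(\tau)$.
3. For each $j$:
   - If $\alpha_j=0$, keep $\hat w$ and read the bias of fold $j$ from the sorted values $y_i-\phi_i'\hat w$.
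   - If $0<\alpha_j<1$, refit.
   - If $\alpha_j=1$ and $m_j\le0$, report an error.
   - If $\alpha_j=1$ and $m_j>0$, take the smallest listed $\tau\ge m_j$. Report no error if $W_j(\tau)<\tau/2$, and refit otherwise.

**Output:** a decision for every fold.

---

The first case is valid because $\hat\theta$ still satisfies the optimality conditions after a sample with $\alpha_j=0$ is removed. In the last case, $m_j>\tau/2$ unless $m_j\le\epsilon/2$. Lemma 2.1 therefore gives the following guarantee.

**Theorem 2.3.** *On every data set, each error reported by Algorithm 1 is an error, and every other fold has $m_j^{[-j]}>-\epsilon$. If no $m_j$ lies in $(0,\epsilon/2]$, then all $n$ decisions are exact.*

The function $F$ is $2n(1+\sqrt\lambda)$-Lipschitz on $\Theta$. Hence each $\mathcal K_\tau$ has inner and outer radii between $e^{-cL}$ and $e^{cL}$. Apart from the fits, Algorithm 1 thus takes $n\,\mathrm{poly}(D,L)$ arithmetic operations.

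## 3 The Number of Refits

Let $R$ be the number of refits. Fix $\tau$, and let $\pi^{[-j]}$ be the Gibbs distribution of $F^{[-j]}$ on $\Theta$ at the same temperature $T$. Define

$$G_j(x)=\pi^{[-j]}(z_j'\theta\le x)-\pi(z_j'\theta\le x).$$

The ratio $d\pi^{[-j]}/d\pi$ is a nonincreasing function of $z_j'\theta$, so $G_j\ge0$. The sum $\sum_jG_j(x)$ is the difference between the leave-one-out and training error counts of the Gibbs classifier at margin $x$. Our first lemma is deterministic.

**Lemma 3.1.** *The number of folds with $\alpha_j=1$ that are refitted at scale $\tau$ is at most*

$$c\rho D+c\rho^2D\int_{-H}^{H}\sum_{j=1}^nG_j(x)\,\frac{dx}{|x|+T}.$$

Uniform convergence compares the training error with the risk at sample size $n$. The leave-one-out error, however, estimates the risk at size $n-1$. Without the bias, the two can be far apart.

To see this, let $\lambda=1$ and $D=1$. Let $z=-1$ with probability $1/n$, and $z=1/(n-3/2)$ otherwise. With probability at least $1/e$, exactly one sample equals $-1$. Then $\hat w>0$, and removing any other sample makes it negative. Thus $n-1$ folds differ from the complete data fit, and Algorithm 1 refits all of them when $\epsilon$ is small.

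Such a jump requires nearly all multipliers to equal one. For an i.i.d. sample of size $N\in\{n-1,n\}$, with penalty $n\lambda\|w\|^2$, define

$$J_N=\sum_{i=1}^N(1-\alpha_i),\qquad \chi=\sum_{N=n-1}^{n}\mathbb E\min\{1,J_N^{-1/2}\}.$$

Note that $J_N$ is at least the number of non-support vectors. Let $\theta_N$ be a draw from the Gibbs distribution of this sample.

**Lemma 3.2.** *For every distribution of the data, every $T>0$ and every measurable $r:\Theta\to[0,1]$,*

$$\mathbb E\,r(\theta_{n-1})-\mathbb E\,r(\theta_n)\le c\sqrt{D\log n}\;\chi .$$

With the bias, (2) forces $J_N\ge|\sum_iy_i|$, whatever the features and $\lambda$ are. This leads to the main theorem.

**Theorem 3.3.** *For every $n\ge3$, $\lambda>0$ and $\epsilon$, Algorithm 1 with $\rho$-tight widths satisfies*

$$\mathbb E R\le c\,\rho^2D^{3/2}L^{5/2}\,Q$$

*in each of the following cases.*

*(1) The SVM has the bias, the data are i.i.d. from any distribution, and*

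$$Q=\min\{\sqrt{n/\gamma},\ n^{3/4}\},\qquad\gamma=|\mathbb P(y=1)-\mathbb P(y=-1)|.$$

*(2) The SVM is with or without the bias, the data are i.i.d., and $Q=n\chi$.*

*(3) The SVM is with or without the bias, the features are fixed and arbitrary, the labels are independent with $\mathbb P(y_j=1)\in[\eta,1-\eta]$ for some $\eta>0$, and $Q=\sqrt n/\eta$.*

Case (2) gives $Q=O(\sqrt n)$ also for balanced classes, provided that a fixed fraction of the samples are non-support vectors with probability $1-O(n^{-1/2})$, at both sample sizes.

For data of finite precision, the resolution can be removed. Call the input *$B$-bit* if every feature coordinate is a multiple of $2^{-B}$ and $\lambda$ is a ratio of $B$-bit integers.

**Corollary 3.4.** *For the SVM with the bias, a deterministic algorithm returns the exact LOOCV error on every $B$-bit input. On an i.i.d. sample from any distribution of $B$-bit points, its expected running time is at most*

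$$\min\{n^{3/2}\gamma^{-1/2},\ n^{7/4}\}\cdot\mathrm{poly}(D,B,\log n).$$

## 4 Lower Bounds

In Orthogonal Vectors (OV), one is given sets $\mathcal A,\mathcal B\subset\{0,1\}^d$ of size $N$ and asked whether $a'b=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$ (Williams, 2005). We know of no algorithm with time $N^{2-\delta}\mathrm{poly}(d)$ for a fixed $\delta>0$. Other fine-grained hypotheses have recently been refuted (Alman and Vassilevska Williams, 2026), so we state the result as a reduction.

**Theorem 4.1.** *Let $0<\delta<1/2$. Suppose that an algorithm returns the exact LOOCV error of the SVM with the bias, with probability at least $2/3$ on every $B$-bit input. Suppose that either*

*(1) its expected time is $n^{3/2-\delta}\mathrm{poly}(D,B,\log n)$ on i.i.d. samples, uniformly over distributions with $\gamma\ge0.1$; or*

*(2) its time is $n^{2-\delta}\mathrm{poly}(D,B,\log n)$ on every input.*

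*Then OV has a bounded-error randomized algorithm with time $N^{2-\delta}\mathrm{poly}(d,\log N)$.*

The proof uses only $\lambda=1/(8n)$. A table of OV queries is stored in samples that lie on or near the margin. About $\sqrt n$ folds have a leading term that vanishes by chance, and each of these ties is broken by the answer to one query. With adversarial data, enough folds can be tied to ask all the queries at once.

## 5 Discussions and Extensions

For unbalanced classes, Corollary 3.4 and Theorem 4.1 identify $3/2$ as the distribution-free exponent of exact LOOCV, conditionally on the hardness of OV. A shortcut therefore exists for the SVM, but under that hypothesis it cannot match the single-fit cost available for ridge regression.

**The radial kernel.** Theorem 3.3 depends only logarithmically on $\lambda$ and on the resolution. It therefore applies to kernels that have accurate expansions of low rank.

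**Corollary 5.1.** *Fix $p$, $\sigma>0$, $A>0$ and a bounded set $\mathcal X\subset\mathbb R^p$. Consider the SVM with the bias and the kernel $\exp(-\sigma\|x-x'\|^2)$, where $\lambda$ is a ratio of positive integers at most $n^A$. A deterministic algorithm correctly decides every fold with $|m_j^{[-j]}|>n^{-A}$. On an i.i.d. sample from any distribution on $\mathcal X\times\{\pm1\}$, its expected time is at most*

$$\min\{n^{3/2}\gamma^{-1/2},\ n^{7/4}\}\cdot(\log n)^{O(p)}.$$

The kernel matrix is never formed.

**Limitation.** The bounds are useful only when $D$ is a small power of $n$ or less, and we make no claim about practical speed. The algorithm returns the outcome of each fold, and not all $n$ coefficient vectors. For balanced classes, we have not closed the gap between the exponents $3/2$ and $7/4$. The lower bounds are conditional and use a growing dimension, so they do not show that Corollary 5.1 is optimal for a fixed $p$.

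# Supplemental Materials

## A Technical Proofs

We use two standard facts.

**(F1)** Linear images of log-concave distributions are log-concave. A real log-concave variable with standard deviation $s>0$ has density at most $1/s$, and lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007, Section 5).

**(F2)** Let $P$ be a distribution on $\mathbb R^D$, and draw $N\in\{n-1,n\}$ independent points. Let $N_S$ be the number that fall in $S$. Put $\Lambda=c_0D\log n$, with $c_0$ a sufficiently large absolute constant. With probability at least $1-n^{-2}$, every closed halfspace $S$ satisfies

$$\big|\sqrt{N_S}-\sqrt{nP(S)}\big|\le\sqrt\Lambda. \tag{5}$$

This is the pair of relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

### A.1 Proof of Lemma 2.1

Adding $F(\hat\theta)\le F(\hat\theta^{[-j]})$ and $F^{[-j]}(\hat\theta^{[-j]})\le F^{[-j]}(\hat\theta)$ gives $\ell(m_j)\le\ell(m_j^{[-j]})$. This proves the first claim.

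Suppose that $m_j^{[-j]}\le m_j-\tau/2$. The segment from $\hat\theta$ to $\hat\theta^{[-j]}$ then contains a point $\theta$ with $z_j'\theta=m_j-\tau/2$. By convexity, $F^{[-j]}(\theta)\le F^{[-j]}(\hat\theta)$. Hence

$$\Phi(\theta)\le\ell(m_j-\tau/2)-\ell(m_j)\le\tau/2 .$$

So $\theta\in\mathcal K_\tau$, contrary to the hypothesis. ∎

### A.2 Proof of Lemma 2.2

**Proof of (1).** The map $\theta\mapsto(\theta+\hat\theta)/2$ sends $\Theta$ into itself and at least halves $\Phi$. Therefore

$$\int_\Theta e^{-\Phi/T}\ge2^{-D}\int_\Theta e^{-\Phi/(2T)}.$$

This is the first inequality, and Jensen's inequality gives the second.

**Proof of (2).** Fix $\theta_0\in\mathcal K_\tau$ and put $h=1/(D+1)$. Draw $\theta$ from $\pi$, and let $\tilde\theta=(1-h)\theta+h\theta_0$. Convexity gives $\Phi(\tilde\theta)\le\Phi(\theta)+T$. The density of $\tilde\theta$ is therefore

$$(1-h)^{-D}\pi(\theta)\le e^2\pi(\tilde\theta).$$

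It follows that

$$h^2(z_j'\theta_0-\mu_j)^2=(\mathbb E z_j'\tilde\theta-\mu_j)^2\le\mathbb E(z_j'\tilde\theta-\mu_j)^2\le e^2s_j^2 .$$

Finally, $e(D+1)\le6D$. ∎

### A.3 Proof of Lemma 3.1

A fold counted in the lemma has $\alpha_j=1$ and $0<m_j\le DT$. By (4), it also has

$$s_j\ge T/(24\rho). \tag{6}$$

By (3), Jensen's inequality and Lemma 2.2,

$$\sum_{j:\alpha_j=1}(\mu_j-1)_+\le\mathbb E_\pi\Phi\le2DT.$$

So at most $960\rho D$ of the counted folds have $\mu_j>1+s_j/20$.

Consider any other counted fold. Write $M=z_j'\theta$ and $I=[\mu_j-s_j/10,\ \mu_j-s_j/20]$. Every $x\in I$ satisfies $x\le1$. Put $p=\pi(M\le x)$. By (F1),

$$1-p\ge1/e,\qquad\pi(M\le x-s_j/10)\ge1/e-1/5\ge1/6 .$$

In particular, $I\subset[-H,H]$.

The distribution $\pi^{[-j]}$ is obtained by reweighting $\pi$ by $e^{\{\ell(M)-\ell(x)\}/T}$. This weight is at most one for $M>x$ and at least one for $M\le x$. Since $x\le1$, it is at least $1+s_j/(10T)$ for $M\le x-s_j/10$. With $a=s_j/(60T)$, we obtain

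$$G_j(x)\ge\frac{p+a}{1+a}-p=\frac{a(1-p)}{1+a}\ge\frac c\rho ,$$

where the last step uses (6).

Lemma 2.2 applied to $\hat\theta$ gives $|\mu_j|\le DT+6Ds_j$. By (6), $|x|+T\le c\rho Ds_j$ on $I$. The interval $I$ has length $s_j/20$, so

$$\int_IG_j(x)\,\frac{dx}{|x|+T}\ge\frac{c}{\rho^2D}.$$

Summing over these folds proves the lemma, because every $G_j$ is nonnegative. ∎

### A.4 Proof of Lemma 3.2

Let $P$ be the distribution of $z$. For $\delta>0$, define the halfspace

$$S(\theta,\delta)=\{z:\ell(z'\theta)\le\delta T\}.$$

Let $\delta(\theta)$ be the smallest $\delta$ such that $n\delta^2P(S(\theta,\delta))\ge\Lambda$. It exists because the left side is right-continuous and increases from $0$ to $\infty$. Write

$$S(\theta)=S(\theta,\delta(\theta)),\qquad q(\theta)=P(S(\theta)),\qquad\bar\delta(\theta)=\min\{1,\delta(\theta)\}.$$

These functions do not depend on the sample.

**Step 1: bounding $\bar\delta(\theta_N)$.** By (F2), Lemma 2.2 and Markov's inequality, with probability at least $1-2n^{-2}$ both (5) and $\Phi(\theta_N)\le\Lambda T$ hold. Here $\Phi$ refers to the sample of size $N$.

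On this event, suppose that $J=J_N\ge16\Lambda$. Take $\delta=2\sqrt{\Lambda/J}$ and $S=S(\theta_N,\delta)$. By (3),

$$N_S\ge\sum_{i:z_i\in S}(1-\alpha_i)\ge J-\frac{\Phi(\theta_N)}{\delta T}\ge J-\frac{\sqrt{\Lambda J}}2\ge\frac78J .$$

Then (5) gives $nP(S)\ge J/4$, and so $\delta(\theta_N)\le2\sqrt{\Lambda/J}$. When $J<16\Lambda$, we use $\bar\delta\le1$. Altogether,

$$\mathbb E\,\bar\delta(\theta_N)\le4\sqrt\Lambda\;\mathbb E\min\{1,J_N^{-1/2}\}+2n^{-2}. \tag{7}$$

**Step 2: adding a sample.** Define $\varphi(\theta)=r(\theta)1\{\delta(\theta)\le1\}/q(\theta)$, so that $0\le\varphi\le n$. We bound

$$X=\mathbb E\big[\varphi(\theta_n)1\{z_n\in S(\theta_n)\}\big]$$

from both sides.

Given the data, the density of $\theta_n$ is that of $\theta_{n-1}$ multiplied by $e^{-\ell(z_n'\theta)/T}$ and divided by a normalizing constant. That constant is at most one. The multiplier is at least $e^{-\delta(\theta)}$ when $z_n\in S(\theta)$. Integrating over $z_n$ gives

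$$X\ge\mathbb E\big[(\varphi\,q\,e^{-\delta})(\theta_{n-1})\big]\ge\mathbb E\,r(\theta_{n-1})-\mathbb E\,\bar\delta(\theta_{n-1}).$$

On the other hand, exchangeability gives $X=\mathbb E[\varphi(\theta_n)N_{S(\theta_n)}/n]$. When (5) holds and $\delta(\theta)\le1$,

$$N_{S(\theta)}\le\big(\sqrt{nq(\theta)}+\sqrt\Lambda\big)^2\le nq(\theta)\{1+3\delta(\theta)\}.$$

Hence

$$X\le\mathbb E\,r(\theta_n)+3\,\mathbb E\,\bar\delta(\theta_n)+1/n .$$

The two bounds, together with (7) and $\chi\ge n^{-1/2}$, prove the lemma. ∎

### A.5 Proof of Theorem 3.3

At most $D$ folds have a fractional multiplier. There are at most $cL$ scales, and $\int_{-H}^Hdx/(|x|+T)\le cL$ at each of them. By Lemma 3.1, it suffices to show that for every fixed $x$ and $T$,

$$\mathbb E\sum_jG_j(x)\le c\sqrt{D\log n}\;Q. \tag{8}$$

**Proof of (2).** Let $r(\theta)=P(z'\theta\le x)$. The distribution $\pi^{[-j]}$ does not depend on $z_j$, so

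$$\mathbb E\sum_j\pi^{[-j]}(z_j'\theta\le x)=n\,\mathbb E\,r(\theta_{n-1}).$$

By (F2),

$$\mathbb E\sum_j\pi(z_j'\theta\le x)\ge n\,\mathbb E\,r(\theta_n)-c\sqrt{n\Lambda}.$$

Subtracting and applying Lemma 3.2 gives (8), since $n\chi\ge\sqrt n$.

**Proof of (1).** Let $Y=\sum_{i\le N}y_i$. By (2), $Y=\sum_i(1-\alpha_i)y_i$, so $J_N\ge|Y|$. Put $X=\min\{1,|Y|^{-1/2}\}$ and $a=\gamma N+\sqrt N$. By case (2), it suffices to prove $\mathbb EX\le ca^{-1/2}$.

Chebyshev's inequality gives $\mathbb P(|Y|\le a/2)\le cN/a^2$. This settles the case $\gamma\ge1/2$.

If $\gamma<1/2$, every value of $Y$ has probability at most $c/\sqrt N$. Therefore $\mathbb EX^{3/2}\le cN^{-3/8}$. Hölder's inequality gives

$$\mathbb EX\le(2/a)^{1/2}+cN^{-1/4}(N/a^2)^{1/3}\le ca^{-1/2},$$

because $N/a^2\le1$.

**Proof of (3).** Fix $y\in\{\pm1\}$. Let $z_j^y$ be the value of $z_j$ when $y_j=y$, and put $E_j=\{\theta:(z_j^y)'\theta\le x\}$ and $p_j=\mathbb P(y_j=y)$. Let $\pi_j^y$ be the Gibbs distribution with the $j$th label set to $y$. Since $\ell$ is monotone,

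$$\pi_j^y(E_j)\le\pi^{[-j]}(E_j)\le\pi_j^{-y}(E_j).$$

The difference $d_j=\pi_j^{-y}(E_j)-\pi_j^y(E_j)$ is independent of $y_j$. Consequently

$$\mathbb E[1\{y_j=y\}G_j(x)]\le p_j\,\mathbb Ed_j,$$

$$\mathbb E[(p_j-1\{y_j=y\})\,\pi(E_j)]=p_j(1-p_j)\,\mathbb Ed_j .$$

Using $1-p_j\ge\eta$ and summing over $j$ gives

$$\mathbb E\sum_j1\{y_j=y\}G_j(x)\le\frac1\eta\,\mathbb E\sup_\theta\sum_j(p_j-1\{y_j=y\})1\{\theta\in E_j\}.$$

The fixed halfspaces $E_j$ generate at most $(n+1)^D$ membership patterns. By Hoeffding's maximal inequality, the last expectation is at most $c\sqrt{nD\log n}$. Adding the two values of $y$ proves (8). ∎

### A.6 Proof of Corollary 3.4

The case of a single class is trivial. Otherwise, by (2), $\hat\theta$ minimizes $n\lambda\|w\|^2-\sum_{i:m_i<1}z_i'\theta$ subject to $z_i'\theta=1$ for all $i$ with $m_i=1$. At most $D$ of these constraints are independent. Thus $\hat w$ is determined by a linear system of size at most $2D$.

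By Cramer's rule and the midpoint convention, $\hat\theta$ and all the $m_j$ are rational with denominators at most $2^{cD(B+\log(nD))}$. Take $\epsilon$ to be the largest power of two below the reciprocal of this bound. Theorem 2.3 then gives exactness, and $L=O(D(B+\log(nD)))$.

Each fit takes $n\,\mathrm{poly}(D,B,\log n)$ time. The ellipsoid method approximates $\hat w$ from polynomially many subgradients of $F$, continued fractions recover it exactly, and sorting gives the bias.

The multipliers of the samples with $m_i=1$ express a known vector as a point of the zonotope $\sum_i[0,1]z_i$. Linear optimization over this zonotope costs $O(nD)$ operations. Polynomially many such calls write a given point as a convex combination of vertices (Grötschel et al., 1988, Section 6.5), which gives $\alpha$.

Now apply Theorem 3.3(1) with $\rho=(D+1)\sqrt D$. ∎

### A.7 Proof of Theorem 4.1

We may assume $d\le N^{1/4}$, since otherwise exhaustive search takes $\mathrm{poly}(d)$ time. We use the penalty $\|w\|^2/2$ and features of norm at most two. Halving the features gives (1) with $\lambda=1/(8n)$.

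Below, "poly" denotes a fixed power of $n$. The parameter $t$ is a power of two of order $n^{-A_0}$, for a sufficiently large constant $A_0$.

**The table.** Let $\omega$ be the power of two in $[d,2d)$. Append the coordinate $0$ to each $a\in\mathcal A$, and the coordinate $\omega-\|b\|_1$ to each $b\in\mathcal B$. Inner products are unchanged, and every $b$ now sums to $\omega$.

A *table* assigns a vector $a_k\in\mathcal A\cup\{\mathbf 1\}$ to each integer $k$ with $|k|\le k_{\max}$, subject to $a_k=\mathbf 1$ for odd $k$. Put $\nu_k=\min_{b\in\mathcal B}a_k'b$.

For $i\le d+1$, let $U_i$ be the piecewise linear interpolant of

$$k\mapsto k^2-\frac{k}{2\omega}-a_{k,i}.$$

Its second differences are nonnegative, so $U_i$ is the maximum of its affine pieces. Let $V(x)=\max_bb'U(x)$. At an odd integer, all $b$ give the same value. Hence, for even $k$, the function $V$ is affine on $[k,k+1]$ with slope

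$$2\omega k+\nu_k-\tfrac12 . \tag{9}$$

**The points.** Write $w=(w_0,h,t^3u,tv)$, where $u\in\mathbb R^{d+1}$ and $v\in\mathbb R^r$. For integers $m<r=O(\log n)$ chosen below, put

$$\xi=(2,4,\dots,2^m,0,\dots,0),\qquad\Gamma=I+t^2\omega\,\xi\xi',\qquad x=\xi'v+\tfrac12 .$$

Let $e_0$ be the direction of $w_0$. There are four *anchors*: the labeled points $(e_0,+1)$, $(e_0,-1)$, $(-e_0,-1)$ and $(-e_0,+1)$, in proportions $0.45$, $0.18$, $0.24$ and $0.12$.

All other points have label $+1$ and together make up the remaining $0.01$. We specify their features through their margins when $w_0=1$ and $\beta_0=0$. Constant terms are supplied by the coordinate $e_0$.

- A *probe* $s\in\{0,\pm1\}^r$ has margin $t^2s'\Gamma v$.
- For each $i$ and each affine piece $p$ of $U_i$, a *constraint* has margin $1+t^3\{u_i-p(x)\}$.
- For each $b\in\mathcal B$, a *constraint* has margin $h-t^4b'u$.

Thus $\gamma=0.16$, $D=O(d+\log n)$ and $B=O(\log n)$.

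**The solution.** Consider a training set in which the above proportions hold within $0.001$ and every constraint appears. Let $g$ be the sum of its probes. Suppose that the even integer $k=\xi'g$ satisfies $|k|<k_{\max}$.

First, $(w_0,\beta_0)=(1,0)$ at the optimum. Put $\Delta=\max\{|w_0-1|,|\beta_0|\}$. Moving to $(1,0)$ lowers the loss of the anchors by at least

$$0.1n\big(|w_0+\beta_0-1|+|w_0-\beta_0-1|\big)=0.2n\Delta .$$

It raises the other terms by at most $(0.06n+1)\Delta$.

Next, let $\Psi(x)$ be the minimum over $(h,u)$ of $h^2/2+t^6\|u\|^2/2$ plus the losses of the constraints. This is a convex function. Taking $u=U(x)$ and $h=1+t^4V(x)$ makes all these losses vanish, so

$$\Psi(x)\le\tfrac12+t^4V(x)+t^6\,\mathrm{poly}.$$

For a lower bound, use $\ell(M)\ge a(1-M)$ for $a\in[0,1]$. Take $a=1$ for one copy of a vector $b$ attaining $V(x)$. Take $a=tb_i$ for one copy of a piece attaining $U_i(x)$, and $a=0$ elsewhere. The terms linear in $u$ cancel, and the function being minimized is at least

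$$\tfrac12+t^4V(x)+\tfrac12(h-1)^2+\tfrac12t^6\|u\|^2 .$$

Therefore $\Psi=\frac12+t^4V+O(t^6\,\mathrm{poly})$ on the range of the table. At the minimizing $(h,u)$, every constraint has margin $1+o(1)$.

By convexity and (9), every subgradient $t^4\psi$ of $\Psi$ on $[k+\frac14,k+\frac34]$ satisfies

$$\psi=2\omega k+\nu_k-\tfrac12+O(t^2\,\mathrm{poly}).$$

Replace the losses of the probes by their linear lower bounds $1-t^2s'\Gamma v$. Stationarity in $v$ then reads $v=\Gamma g-t^2\psi\xi$, which gives

$$x=k+\tfrac12+t^2\|\xi\|^2(\omega k-\psi).$$

By the intermediate value property of subgradients, this has a solution $x\in[k+\frac14,k+\frac34]$. At that solution all probe margins are below one, so it also solves the SVM. Any probe $s$ has margin

$$t^2\Big\{s'g+t^2(\xi's)\big(\tfrac12-\nu_k\big)+O(t^4\,\mathrm{poly})\Big\}. \tag{10}$$

**The LOOCV error.** Suppose that every fold meets the conditions above; in particular, every constraint appears at least twice. The outcomes of the anchor folds are then known, and no constraint fold is an error.

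For a probe $s_j$, apply (10) with $g-s_j$ in place of $g$, and put $k_j=\xi'(g-s_j)$. Call the fold *tied* if $s_j'(g-s_j)=0$. If it is not tied, its outcome is given by the sign of this integer. If it is tied and $\xi's_j\ne0$, its outcome is given by the sign of $(\xi's_j)(\frac12-\nu_{k_j})$. In both constructions below, every tied fold has $\xi's_j\neq0$.

Let $E_0$ be the error count that would result if all $\nu_k$ were positive. It can be computed in nearly linear time. Folds with the same $k_j$ have the same $\xi's_j$. Hence the true count $E$ satisfies

$$E-E_0=\sum_kn_k1\{\nu_k=0\}, \tag{11}$$

where $|n_k|$ is the number of tied folds with $k_j=k$, and $n_k$ has the sign of $-\xi's_j$.

**Proof under (2).** Choose $m$ with $2^{m-1}\in[N,2N)$, and let $r=m+1$ and $k_{\max}=2^{m+1}$. Use every probe $(p,1)$ with $p\in\{\pm1\}^m$ once. Add $2^m-m-1$ copies of the probe $(0,-1)$.

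Then $g=(0,m+1)$. Exactly the probes $(p,1)$ are tied, and their indices $k_j$ are distinct. Place the vectors of $\mathcal A$ at the negative indices $k_j$, and $\mathbf 1$ elsewhere. Include two copies of every constraint, and add anchors in the stated proportions.

Now $n=O(dN)$, and the nonzero terms of (11) have the same sign. So $E\ne E_0$ if and only if an orthogonal pair exists.

**Proof under (1).** Let $n=\lceil N\log^3N\rceil$ and $r=2\lceil\log_2n\rceil$. Choose $2^m$ within a factor of two of $\sqrt n/(d\log^4n)$, and let $k_{\max}=2^{m+2}\lceil\sqrt n\log n\rceil$.

Split $\mathcal A$ into lists of length $2^m$, with repetitions if needed, and treat one list at a time. For each even $k$ independently, let $a_k=\mathbf 1$ with probability $1/2$, and otherwise draw $a_k$ uniformly from the list.

Given the table, draw $n$ i.i.d. points. A point that is not an anchor is, with equal probability, a uniform constraint or a uniform probe in $\{\pm1\}^r$.

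There are $O(n/\log^3n)$ constraints, and $|\xi's|\le2^{m+1}$. By the Chernoff and Hoeffding bounds, every fold meets the conditions above, except with probability smaller than any fixed power of $1/n$. We ignore this event, and condition on the number $n'\asymp n$ of probes.

Fix a pattern of the first $m$ signs, and let $X$ count the tied probes with this pattern. A tie means that a sum of $r(n'-1)$ independent signs vanishes. Since $r$ is even,

$$c\sqrt{n/r}\;2^{-m}\le\mathbb EX\le c'\sqrt n\;2^{-m},$$

where $c'$ is another absolute constant.

Now take two probes $s_1,s_2$ with this pattern. They are equal with probability $2^{m-r}\le1/n$. Otherwise $s_1+s_2$ and $s_1-s_2$ are nonzero and have disjoint supports. Two ties then prescribe the values of two independent sums, each of at least $n'-2$ signs. This has probability $O(1/n)$.

It follows that $\mathbb EX^2=O(n4^{-m})$, and the second moment inequality gives $\mathbb P(X\ge1)\ge c/r$. Distinct patterns have distinct indices. So the number $Y$ of indices with $n_k\ne0$ satisfies

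$$Y\le2^m,\qquad\mathbb EY\ge c\,2^m/\log n .$$

If the list has no orthogonal partner in $\mathcal B$, then $E=E_0$. Otherwise the events $\{\nu_k=0\}$, for even $k$, are independent of each other and of the probes. They have a common probability $q\in[2^{-m-1},1/2]$.

Given the probes, select $Y'=\min\{\lceil Y/2\rceil,\lfloor1/(2q)\rfloor\}$ indices whose $n_k$ are nonzero and of the same sign. Their contribution to (11) vanishes with probability $(1-q)^{Y'}$, which lies in $[\frac12,\,1-qY'/2]$. So it takes no value with probability above $1-qY'/2$. Also $qY'\ge2^{-m-2}Y$. Conditioning on the other indices, we conclude that

$$\mathbb P(E\ne E_0)\ge c/\log n .$$

Run the assumed algorithm $O(\log n)$ times on each sample and take the majority answer. Repeat the experiment $O(\log^2n)$ times for each list. There are $\sqrt n\,\mathrm{poly}(d,\log n)$ lists, so OV is decided with error probability $o(1)$ in expected time $N^{2-\delta}\mathrm{poly}(d,\log N)$. Stopping after ten times this bound completes the proof. ∎

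### A.8 Proof of Corollary 5.1

The radial kernel has the features

$$\phi_a(x)=e^{-\sigma\|x\|^2}\sqrt{(2\sigma)^{|a|}/a!}\;x^a,\qquad a\in\mathbb N^p .$$

The features of degree above $k$ have squared norm at most $(2\sigma\|x\|^2)^{k+1}/(k+1)!$. Let $\zeta$ be a fixed negative power of $n$. Truncate at degree $k=O(\log n)$ and round toward zero to $B=O(\log n)$ bits. This changes each feature vector by at most $\zeta$, and gives $D=O(\log^pn)$.

On $\Theta$, the objective of each fold changes by at most $n\zeta\lambda^{-1/2}$. By strong convexity in $w$, the optimal $w$ moves by at most $(2\zeta\lambda^{-3/2})^{1/2}$. Each value $\phi_i'w$ therefore moves by at most

$$\zeta'=\zeta\lambda^{-1/2}+(2\zeta\lambda^{-3/2})^{1/2}.$$

The bias is either a label or the midpoint of two order statistics, so it also moves by at most $\zeta'$.

Choose $\zeta$ so that $2\zeta'\le n^{-A}$. Every fold with $|m_j^{[-j]}|>n^{-A}$ then keeps its outcome. The rounded data are still i.i.d. with the same $\gamma$, and Corollary 3.4 applies to them. ∎
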